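# A Nyquist Bound for Stabilization of Distributed Systems under Asynchronous Denial-of-Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider interconnected linear systems whose sensors send their current measurements over channels subject to Denial-of-Service (DoS). Sensor $j$ attempts a transmission at least once every $\Delta_j$ seconds, and its channel has its own attack duration and frequency, with $1/T_j+\Delta_j/\tau_{D,j}\le\rho_j$. First, we show that a stabilizable system can be made input-to-state stable if every unstable mode $\lambda$ is seen by a sensor with
$$\rho_j<1-|\mathrm{Im}\,\lambda|\,\Delta_j/\pi .$$
The controllers are model-based and located at the actuators, and the couplings need not be weak. When the test holds with a uniform margin and the plant and channel parameters are uniformly bounded, the gain, decay rate and communication radius do not depend on the size of the system. Second, for scalar sensors with arbitrary attempt times, the test is also necessary for every system, provided that $\Delta_j\|A\|\le1$ and short attack bursts are allowed. Third, the bound is sharp in the worst case for Round-robin. If the gain must be independent of the state dimension, no aperiodic or acknowledgment-based schedule with the same rate limit per sensor improves on it.

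## I. Introduction

In a large cyber-physical system, measurements reach the controllers through many channels. An attacker need not disable these channels together. It can jam different subsystems at different times, so that a complete snapshot of the state is never delivered. This paper asks how much DoS of this kind an interconnected system can tolerate, and whether the answer deteriorates as the system grows.

In [1], DoS is constrained only by its average duration $1/T$ and its average frequency $1/\tau_D$. In [2], the whole state is sent in one packet every $\Delta$ seconds, and a predictor at the actuator attains the optimal bound $1/T+\Delta/\tau_D<1$. Our starting point is [3], where Feng, Tesi and De Persis consider $N$ subsystems that share a channel by Round-robin, with rounds of length $\Delta_*$. Under a small-gain condition and a hypothesis on the sampling error, they prove that static feedback is stabilizing if
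$$\frac1T+\frac{\Delta_*}{\tau_D}<\frac{\omega_1}{\omega_1+\omega_2},\tag{1}$$
where $\omega_1,\omega_2$ are Lyapunov rates. For their chain of three pendulums, the right-hand side is about $0.00012$. They leave open the cases of asynchronous attacks with different frequencies and durations, and of attacks on a time-varying fraction of the subsystems. Sufficient conditions for multi-channel DoS are obtained in [4], [5], and for output feedback in [6].

A related literature concerns irregular sampling. The closest result is [7], where a fixed observable system is shown to remain observable if the density of its output samples exceeds a critical frequency. In [8], periodicities among the eigenvalues determine the critical probability of random packet loss, and random dithering of the sampling times removes their effect. In [9], sampling sets that preserve exact observability are studied for positive operators, with all outputs sampled together. For perfect communication, [10] shows that truncated centralized controllers stabilize networks uniformly in their size.

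The contribution of this paper is threefold.

1. We assign to each sensor the Nyquist frequency that remains to it after the attack, and form a Hautus test in which the sensor counts only below that frequency. The test is sufficient for stabilization under asynchronous DoS on the measurement channels. Its margin, together with bounds on the plant and channel parameters, determines a gain, a decay rate and a communication radius that are valid on every graph and in every dimension (Theorem 1).
2. The test and its margin are necessary for each individual system, even for centralized nonlinear controllers (Theorem 2). Here the sensors are scalar, the attempt times are arbitrary subject to a maximal interval $\Delta_j\le1/\|A\|$, and short bursts are allowed. In this setting, the questions of [3] have an exact answer.
3. With dynamic controllers at the actuators, the right-hand side of (1) can be replaced by $1-\omega\Delta_*/\pi$, where $\omega$ bounds the frequencies of the unstable modes. No larger number works for all such systems (Theorem 3). For dimension-independent gains, the same limit holds for every schedule that acts on received data and respects the rate limit of each sensor (Theorem 4). Hence the Nyquist term is not an accident of periodic sampling.

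Some of the tools are borrowed. Turning a Hautus inequality into an observability estimate by a time cutoff and the Fourier transform follows [11], [12]. The link between weak observability inequalities and stabilization is developed in [13]. Localization by polynomial approximation follows [14], [10]. The main new step is a downward induction on frequency, in which the fast sensors prevent aliasing in the slower ones.

Section II gives the framework. Section III proves sufficiency and necessity of the test. Section IV treats transmission schedules, Section V revisits the examples of [3], and Section VI concludes.

### A. Notation

Vector norms are Euclidean, operator norms are induced, and $\|\cdot\|_2$ is the $L^2$ norm. A prime indicates the transpose, or the adjoint of a real operator. An eigenvalue is *unstable* if its real part is nonnegative. The unitary Fourier transform of $f$ is $\hat f$.

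A set $S\subset\mathbb R$ is *$\delta$-separated* if its points are at least $\delta$ apart. Its lower and upper densities $D^-(S)$ and $D^+(S)$ are the limits, as $r\to\infty$, of the infimum and supremum over $t$ of $\#(S\cap[t,t+r])/r$.

## II. Framework

### A. Networked distributed system

Consider $N$ subsystems on an undirected graph with neighbor sets $N_i$:
$$\dot x_i=A_ix_i+B_iu_i+\sum_{k\in N_i}H_{ik}x_k+w_i .\tag{2}$$
In stacked form, $\dot x=Ax+Bu+w$. There are finitely many sensors. Sensor $j$ is located at one subsystem and measures
$$y_j=C_jx+\zeta_j,$$
where $C_jx$ depends only on the state of that subsystem. The disturbance $w$ and the noises $\zeta_j$ are measurable and locally bounded. Let $C$ be the stack of the $C_j$, and let $a$ bound $\|A\|$, $\|B\|$ and $\|C\|$. In [3], sensor $i$ measures $x_i$.

At each transmission attempt, a sensor broadcasts its current measurement with a time stamp. The attempt fails, for all receivers, if the channel of that sensor is under DoS. As in [2], the controllers are located at the actuators. They share a clock.

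A *controller* is a deterministic causal map from the received packets to the input. It has *radius* $R$ if each $u_i$ is computed only from the packets and model matrices of the subsystems within graph distance $R$ of $i$.

### B. DoS attacks: frequency and duration

The DoS signal of sensor $j$ is a sequence of pulses and half-open intervals. Let $n_j(s,t)$ be the number of these that begin in $[s,t[$, and let $\Xi_j(s,t)$ be the part of $[s,t]$ that they cover. We fix $\eta,\kappa\ge0$, numbers $\Delta_j\ge\Delta_0>0$, and *intensities* $\rho_j\in[0,1]$. These are known to the designer.

**Assumption 1** (*Attempts*). The attempt times of sensor $j$ form a locally finite set that meets every closed interval of length $\Delta_j$ in $\mathbb R_{\ge0}$.

**Assumption 2** (*DoS frequency and duration*). For each $j$ there are $T_j\in[1,\infty]$ and $\tau_{D,j}\in\,]0,\infty]$ with $1/T_j+\Delta_j/\tau_{D,j}\le\rho_j$ such that, for all $t\ge s\ge0$,
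$$n_j(s,t)\le\eta+\frac{t-s}{\tau_{D,j}},\qquad |\Xi_j(s,t)|\le\kappa+\frac{t-s}{T_j}.\tag{3}$$

No relation between different channels is assumed. A shared channel is the case in which all DoS signals coincide. The value $\rho_j=1$ allows sensor $j$ to be jammed forever.

Let $\|w\|_t:=\sup_{s\le t}\|w(s)\|$ and $\|\zeta\|_t^2:=\sum_j\sup_{s\le t}\|\zeta_j(s)\|^2$. A controller is *resilient*, with gain $g$ and rate $\beta>0$, if
$$\|x(t)\|+\|u(t)\|\le g\big(e^{-\beta t}\|x(0)\|+\|w\|_t+\|\zeta\|_t\big)\tag{4}$$
for all $t$, $x(0)$, $w$, $\zeta$, and all attempts and attacks satisfying Assumptions 1 and 2.

## III. Main result

Define the *residual bandwidth* of sensor $j$ as
$$\nu_j:=\pi(1-\rho_j)/\Delta_j .$$
We say that the system has *margin* $\varepsilon>0$ if, for all $\lambda$ with $\mathrm{Re}\,\lambda\ge0$ and all complex vectors $v$,
$$\|(\lambda I-A)v\|+\Big(\sum_{j:\ \nu_j\ge|\mathrm{Im}\,\lambda|+\varepsilon}\|C_jv\|^2\Big)^{1/2}\ge\varepsilon\|v\|,\tag{5}$$
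$$\|(\lambda I-A')v\|+\|B'v\|\ge\varepsilon\|v\|.\tag{6}$$

In Sections III-A and III-B the system has margin $\varepsilon$. A constant is called *uniform* if it depends only on $(a,\varepsilon,\Delta_0,\eta,\kappa)$. Unless stated otherwise, $c$ is a uniform constant whose value may change from line to line.

### A. A sampling approach for large-scale systems

We use two classical theorems, due in this form to Beurling and Kahane; see [15], [16]. Let $S\subset\mathbb R$ be separated and $\omega>0$. The constants below depend on $S$ and $\omega$.

* *Sampling.* If $D^-(S)>\omega/\pi$, then $\|f\|_2^2\le c\sum_{s\in S}|f(s)|^2$ for all $f\in L^2(\mathbb R)$ with $\hat f$ supported in $[-\omega,\omega]$.
* *Interpolation.* If $D^+(S)<\omega/\pi$, then $\sum|\alpha_s|^2\le c\int_{-\omega}^{\omega}|\sum\alpha_se^{\mathrm is\xi}|^2d\xi$ for all finitely supported $(\alpha_s)_{s\in S}$.

For every $\delta$-separated $S$, the Sobolev inequality on disjoint intervals of length $\delta$ also gives
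$$\sum_{s\in S}|f(s)|^2\le c(\delta)\int(1+\xi^2)|\hat f(\xi)|^2d\xi .\tag{7}$$

Put $\delta:=\varepsilon\Delta_0^2/(4\pi)$. The controllers *retain* a successful sample of sensor $j$ at time $s$ unless they have retained one from that sensor in $]s-\delta,s[$. The set $S_j$ of retained times is $\delta$-separated. The following count is a variant of the one in [17].

**Lemma 1.** Let $b:=\kappa/\Delta_0+\eta+1$. For all $t\ge s\ge0$,
$$\#(S_j\cap[s,t])\ge\frac{\nu_j-\varepsilon/4}{\pi}(t-s)-b .$$

*Proof.* A DoS-free interval $[r,r+\delta+\Delta_j]$ contains a successful attempt at or after $r+\delta$, and hence contains a retained sample. So a DoS-free interval of length $\ell$ contains at least $\ell/(\Delta_j+\delta)-1$ retained samples. The DoS-free part of $[s,t]$ has at most $n_j(s,t)+1$ components. By (3), the count is at least
$$\frac{(1-1/T_j)(t-s)-\kappa}{\Delta_j+\delta}-\frac{t-s}{\tau_{D,j}}-\eta-1 .$$
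The coefficient of $t-s$ is at least $(1-\rho_j)/\Delta_j-\delta/\Delta_0^2=(\nu_j-\varepsilon/4)/\pi$. ∎

**Lemma 2.** Let $\nu>\omega>0$. Let $S\subset\mathbb R_{\ge0}$ be $\delta$-separated, with $\#(S\cap[s,t])\ge\nu(t-s)/\pi-b$ for all $t\ge s\ge0$. Then every Lipschitz function $f:\mathbb R\to\mathbb C$ with compact support in $\mathbb R_{\ge0}$ satisfies
$$\|f\|_2^2\le c\Big(\sum_{s\in S}|f(s)|^2+\int_{|\xi|\ge\omega}(1+\xi^2)|\hat f|^2d\xi\Big),\tag{8}$$
where $c$ depends only on $(\nu,\omega,\delta,b)$.

*Proof.* First fix a separated set $S\subset\mathbb R$ with $D^-(S)>\omega/\pi$. Split $f$ into the parts with frequencies $|\xi|<\omega$ and $|\xi|\ge\omega$. The sampling theorem for the first part and (7) for the second give (8), with a constant that depends on $S$.

Suppose that no common constant exists, so that some pair $(S^k,f_k)$ violates (8) with $c=k$, for each $k\ge1$. Choose $\ell_k\ge k$ such that $f_k$ is supported in $[0,\ell_k]$. Translate these intervals, with their points $S^k\cap[0,\ell_k]$, so that they follow one another from $0$ with gaps $\delta$. Add the mirror image of the resulting set about $-\delta/2$.

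An interval of length $r$ meets $O(\sqrt r)$ pieces. So we obtain one separated set of lower density at least $\nu/\pi$. The translates of the $f_k$ violate (8) for this set with every constant, which is a contradiction. ∎

The next lemma is the central estimate. The samples of a slow sensor are useful only after the high-frequency content of its signal has been bounded. That bound is supplied by the plant and by the faster sensors.

**Lemma 3.** There is a uniform $c_0$ such that, for every $\sigma\ge-\varepsilon/2$ and every vector-valued Lipschitz function $z$ on $\mathbb R$ with compact support in $\mathbb R_{\ge0}$,
$$\sup_t\|z(t)\|^2\le c_0\Big(\|\dot z+\sigma z-Az\|_2^2+\sum_j\sum_{s\in S_j}\|C_jz(s)\|^2\Big),\tag{9}$$
$$\sup_t\|z(t)\|^2\le c_0\big(\|\dot z+\sigma z-A'z\|_2^2+\|B'z\|_2^2\big).\tag{10}$$

*Proof.* Let $\mathcal E$ be the bracket in (9). Put $r:=\dot z+\sigma z-Az$, so that $\hat r=((\sigma+\mathrm i\xi)I-A)\hat z$, and define
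$$V(\omega):=\int_{|\xi|\ge\omega}(1+\xi^2)\|\hat z\|^2d\xi .$$
For $|\xi|\ge2a+1$ we have $\|\hat r\|\ge(|\xi|-a)\|\hat z\|\ge\frac12(1+|\xi|)\|\hat z\|$. Hence $V(\omega)\le4\mathcal E$ for $\omega\ge2a+1$.

Let $\xi_k:=k\varepsilon/2$, and suppose that $V(\xi_{k+1})\le c\mathcal E$. Put $J_k:=\{j:\nu_j\ge\xi_k+\varepsilon\}$. By Lemma 1, each $S_j$ with $j\in J_k$ satisfies the hypothesis of Lemma 2 with $\nu=\xi_k+3\varepsilon/4$ and $\omega=\xi_{k+1}$. Apply (8) to every scalar component of $C_jz$ and sum. Since the constant is the same for all these sensors,
$$\sum_{j\in J_k}\|C_jz\|_2^2\le c\big(\mathcal E+a^2V(\xi_{k+1})\big)\le c\mathcal E .$$

For $\xi_k\le|\xi|<\xi_{k+1}$, use (5) at $\lambda=\max\{\sigma,0\}+\mathrm i\xi$. All the sensors that appear there belong to $J_k$, so
$$\frac\varepsilon2\|\hat z(\xi)\|\le\|\hat r(\xi)\|+\Big(\sum_{j\in J_k}\|C_j\hat z(\xi)\|^2\Big)^{1/2}.$$
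Squaring and integrating over this band gives $V(\xi_k)\le c\mathcal E$.

After $\lceil(4a+2)/\varepsilon\rceil$ steps we reach $V(0)\le c\mathcal E$. Since $\sup\|z\|^2\le V(0)$, this proves (9). For (10), the high frequencies are treated in the same way, and (6) bounds the whole band $|\xi|\le2a+1$ in one step. ∎

**Lemma 4.** There are uniform constants $h,L,c_1>0$ such that, for all $t_0\ge0$ and all $v$,
$$4\|e^{Ah}v\|^2\le\|v\|^2+c_1\sum_j\ \sum_{s\in S_j\cap[t_0,t_0+L]}\|C_je^{A(s-t_0)}v\|^2,\tag{11}$$
$$4\|e^{A'h}v\|^2\le\|v\|^2+c_1\int_0^L\|B'e^{A's}v\|^2ds .\tag{12}$$

*Proof.* The bounds of Lemma 1 are invariant under shifts, so we may take $t_0=0$. Let $v\ne0$ and $x(t):=e^{At}v$. Define
$$\gamma:=\frac\varepsilon2,\qquad \ell:=4e^2c_0,\qquad h:=\frac{(a+\gamma)\ell+\ln2}{\gamma},\qquad L:=h+(a+\gamma)\ell^2+\ell,$$
$$\varphi(t):=-\gamma t+\max\{t-h,0\}^2/\ell^2 .$$
Let $t_1$ maximize $e^{-\varphi(t)}\|x(t)\|$ over $t\ge0$. Since $\|x(t)\|\le e^{a(t-h)}\|x(h)\|$ for $t\ge h$, the maximum exists and $t_1\le L-\ell$.

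If $t_1<\ell$, then $e^{\gamma h}\|x(h)\|\le e^{(a+\gamma)\ell}\|v\|$. Thus $\|x(h)\|\le\|v\|/2$, and (11) holds.

If $t_1\ge\ell$, put $\sigma:=\dot\varphi(t_1)\in[-\gamma,2a+\gamma]$. For $|t-t_1|\le\ell$ we have $\varphi(t)\le\varphi(t_1)+\sigma(t-t_1)+1$. By maximality,
$$e^{-\sigma(t-t_1)}\|x(t)\|\le e\|x(t_1)\| .$$
Apply (9) to $z(t):=\chi(t)e^{-\sigma(t-t_1)}x(t)$, where $\chi(t):=\max\{1-|t-t_1|/\ell,0\}$. Only the derivative of $\chi$ contributes to $\dot z+\sigma z-Az$. Hence
$$\|x(t_1)\|^2\le\frac{2e^2c_0}{\ell}\|x(t_1)\|^2+c\sum_j\sum_{s\in S_j\cap[0,L]}\|C_jx(s)\|^2 .$$
The first coefficient is $1/2$. Also $\|x(h)\|\le e^{\varphi(h)-\varphi(t_1)}\|x(t_1)\|\le c\|x(t_1)\|$. This proves (11). The same argument with (10) proves (12). ∎

### B. Stabilization under asynchronous DoS

**Theorem 1.** Suppose that system (2) has margin $\varepsilon$. Then it admits a resilient controller of radius $R$ that is linear in the received measurements. The gain $g$, the rate $\beta$ and the radius $R$ depend only on $(a,\varepsilon,\Delta_0,\eta,\kappa)$. In particular, they do not depend on $N$, the graph, the number of sensors or the dimensions of the subsystems.

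*Proof.* We design the controller on a frame $[0,F[$ and restart it on each later frame.

One bound is used throughout. On an interval of length $F$, consider the map from an initial state, or an $L^2$ input or disturbance, to the retained samples, and expand the matrix exponential. In the $l$-th term, a sample time $s$ enters only through a scalar factor $s^l$ or a scalar kernel $(s-t)^l$ on $t\le s$. Each sensor has at most $1+F/\delta$ samples. So this term has norm at most
$$c(F)\,(aF)^l/l!,\tag{13}$$
and it couples only subsystems at distance at most $l$. The same holds for the maps to the state.

*Step 1. A centralized design.* Let $E:=e^{Ah}$ and define
$$G_kv:=\big(C_je^{A(s-kh)}v\big)_{j,\ s\in S_j\cap[kh,kh+L]},\qquad Wu:=\int_0^Le^{A(L-s)}Bu(s)\,ds,$$
$$D_k:=c_1E(I+c_1G_k'G_k)^{-1}G_k',\qquad Z:=-c_1W'(I+c_1WW')^{-1}E .$$
These operators are uniformly bounded. With $X:=I+c_1G_k'G_k$ we have $E-D_kG_k=EX^{-1}$, and (11) gives $4\|EX^{-1}v\|^2\le v'X^{-1}v\le\|v\|^2$. The transpose of $E+WZ$ is treated in the same way using (12). Therefore
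$$\|E-D_kG_k\|\le\tfrac12,\qquad\|E+WZ\|\le\tfrac12 .\tag{14}$$

Let $r:=\lceil2L/h\rceil$ and $F:=(m+r)h$, with the integer $m$ chosen below. Write the vector of retained samples in the frame as $y=y^0+\mathcal Pu$, where $\mathcal Pu$ is the response to $u$ from the zero state. Let $y^0_{[k]}$ be the part of $y^0$ in $[kh,kh+L]$. Starting from $q_0=p_0=0$, set, for $0\le k<m$,
$$d_k=D_k(y^0_{[k]}-G_kq_k),\qquad q_{k+1}=Eq_k+d_k,\qquad p_{k+1}=(E+WZ)p_k+E^rd_k .$$
Shift the function $Zp_k$ to the interval $[(k+1+r)h-L,\,(k+1+r)h[$. Let $u=\mathcal Qy^0$ be the sum of these functions over $0\le k<m$.

Suppose that $w=\zeta=0$, and put $e_k:=E^kx(0)-q_k$. Then $d_k=D_kG_ke_k$ and $e_{k+1}=(E-D_kG_k)e_k$. By (14),
$$\|e_k\|\le2^{-k}\|x(0)\|,\qquad\|p_m\|\le c\,m2^{-m}\|x(0)\|,$$
with $c$ independent of $m$. Moreover,
$$x(F)=E^{m+r}x(0)+\sum_{k<m}E^{m-1-k}WZp_k=E^re_m+p_m .$$
Fix a uniform $m$ for which $\|x(F)\|\le\|x(0)\|/4$.

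The vector $p_k$ uses sample times and values only up to $(k-1)h+L$, and it is not applied before $(k+1)h+L$. Thus $\mathcal Q$ has a delay of at least $h$. Since $\mathcal P$ is causal, $(\mathcal P\mathcal Q)^{m+r}=0$. The input $\mathcal Qy^0$ is therefore produced by the causal feedback
$$u=\mathcal Ky,\qquad\mathcal K:=\mathcal Q(I+\mathcal P\mathcal Q)^{-1}=\mathcal Q\sum_{l<m+r}(-\mathcal P\mathcal Q)^l .$$

*Step 2. Localization.* The operator $\mathcal K$ is formed by a uniform number of sums and products. The factors are $E$, $G_k$, $W$, $\mathcal P$, the adjoints $G_k'$ and $W'$, time shifts and restrictions, and the inverses that appear in $D_k$ and $Z$.

Each inverse is of the form $X^{-1}$ with $I\preceq X\preceq cI$. The series $X^{-1}=c^{-1}\sum_l(I-X/c)^l$ converges at a uniform rate. Truncate these series first, and then truncate the exponential series using (13).

For any prescribed accuracy, this gives an operator $\mathcal K_R$ that approximates $\mathcal K$ in norm. Its radius $R$ depends only on the accuracy and on uniform constants. The time windows are unchanged, so $\mathcal K_R$ still has delay $h$. Its output is a sum of $m$ truncated functions $B'e^{A'(L-s)}v$ with $\|v\|\le c\|y\|$. Hence the output is also bounded pointwise by $c\|y\|$.

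*Step 3. The closed loop.* With $u=\mathcal K_Ry$, the delay gives
$$y=\sum_{l<m+r}(\mathcal P\mathcal K_R)^ly^0 .$$
So the noise-free map $x(0)\mapsto x(F)$ differs from the one in Step 1 by at most $c\|\mathcal K_R-\mathcal K\|$. Fix the accuracy so that this difference is at most $1/4$.

By (13), the contribution of $w$ and $\zeta$ to $y^0$ has norm at most $c(\|w\|_F+\|\zeta\|_F)$. Therefore
$$\|x(F)\|\le\tfrac12\|x(0)\|+c(\|w\|_F+\|\zeta\|_F).$$
By causality, $\|x(t)\|+\|u(t)\|\le c(\|x(0)\|+\|w\|_t+\|\zeta\|_t)$ for $t<F$. Both estimates hold on every frame. Iterating them gives (4) with $\beta=(\ln2)/F$. ∎

**Remark 1.** Condition (5) can often be checked without computing eigenvalues. Let $\omega:=\|A-A'\|/2$, so that $\|(\lambda I-A)v\|\ge(|\mathrm{Im}\,\lambda|-\omega)\|v\|$. If $C=I$ and all $\nu_j\ge\nu>\omega$, then (5) holds with $\varepsilon=\min\{1,(\nu-\omega)/2\}$. For symmetric $A$ satisfying (6), all intensities below one are therefore tolerated, however strong the couplings.

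### C. Necessity of the test

An oscillating mode crosses zero at each scalar sensor at regular intervals. The attacker can let through only those crossings, with a different phase on each channel.

**Theorem 2.** Suppose that all sensors are scalar, that $\eta\ge2$, and that $\Delta_j\|A\|\le1$ and $2\Delta_j\le\kappa$ for all $j$. If some controller, possibly centralized and nonlinear, is resilient with gain $g$ and rate $\beta$, then the system has margin
$$\varepsilon=\min\Big\{\frac1{2\kappa},\ \frac1{3g},\ \frac\beta{2g}\Big\}.$$

*Proof.* *Step 1. Condition (6).* Let $\|v\|=1$ and $\mathrm{Re}\,\lambda\ge0$. Choose a real unit vector $x(0)$ with $|v'x(0)|\ge1/\sqrt2$, and take $w=\zeta=0$. Then
$$\frac d{dt}\big(e^{-\lambda t}v'x\big)=e^{-\lambda t}\big[(B'v)'u-((\lambda I-A')v)'x\big].$$
Integrating over $\mathbb R_{\ge0}$ and using (4) gives $1/\sqrt2\le(g/\beta)\big(\|(\lambda I-A')v\|+\|B'v\|\big)$. This implies (6).

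*Step 2. The attack.* Suppose that (5) fails for some $\lambda$ and a unit vector $v$. By conjugation, assume that $\mathrm{Im}\,\lambda\ge0$. Put
$$\mu:=\lambda+\mathrm i\varepsilon,\qquad\xi:=\mathrm{Im}\,\mu>0,\qquad P:=\pi/\xi,\qquad x(t):=\mathrm{Re}(e^{\mu t}v).$$
Since $|\lambda|<\|A\|+\varepsilon$, we have $\xi\Delta_j<1+2\varepsilon\Delta_j\le3/2$. Hence $P>2\Delta_j$.

Consider a sensor with $\nu_j<\xi$. The scalar function $C_jx(t)$ vanishes on a progression $z_k=z_0+kP$, $k\in\mathbb Z$. Place attempts at the $z_k$. Place further attempts in $[z_k+\Delta_j,z_{k+1}-\Delta_j]$, including both endpoints, with gaps at most $\Delta_j$. Jam the intervals
$$[z_k+\Delta_j,\ z_{k+1}-\Delta_j+\theta[,\qquad0<\theta<\Delta_j,$$
and restrict everything to $t\ge0$. Only the attempts at the $z_k$ succeed.

This attack satisfies (3) with $\tau_{D,j}=P$ and $1/T_j=1-(2\Delta_j-\theta)/P$, because $\eta\ge2$ and $\kappa\ge2\Delta_j$. For small $\theta$,
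$$\frac1{T_j}+\frac{\Delta_j}{\tau_{D,j}}=1-\frac{(\Delta_j-\theta)\xi}{\pi}\le1-\frac{\Delta_j\nu_j}\pi=\rho_j .$$

The other sensors are exactly those that appear in (5). Give them periodic attempts, no DoS, and the noise $\zeta_j=-C_jx$. The attacked sensors have zero noise.

*Step 3. The contradiction.* By (4), the experiment with $x(0)=0$ and $w=\zeta=0$ has $x\equiv0$ and $u\equiv0$. So the controller answers zero measurements with zero input.

The trajectory of Step 2 also produces only zero measurements. It is therefore the closed-loop trajectory for $w(t)=\mathrm{Re}(e^{\mu t}(\mu I-A)v)$. The failure of (5) gives $\|w\|_t+\|\zeta\|_t\le2\varepsilon e^{t\,\mathrm{Re}\,\lambda}$. Dividing (4) by $e^{t\,\mathrm{Re}\,\lambda}$, we obtain
$$\|\mathrm{Re}(e^{\mathrm i\xi t}v)\|\le ge^{-\beta t}+2g\varepsilon\le ge^{-\beta t}+\tfrac23 .$$
The left-hand side is periodic, and its maximum is at least $1/\sqrt2>2/3$. This is a contradiction. ∎

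**Corollary 1.** A resilient controller exists if $(A,B)$ is stabilizable and, for every unstable eigenvalue $\lambda$ of $A$ and every corresponding eigenvector $v$, some sensor $j$ satisfies
$$C_jv\ne0\qquad\text{and}\qquad\rho_j<1-\frac{|\mathrm{Im}\,\lambda|\,\Delta_j}{\pi}.\tag{15}$$
Under the hypotheses of Theorem 2 on the sensors and on $\eta,\kappa,\Delta_j$, this condition is also necessary.

*Proof.* A positive margin clearly implies the condition. Conversely, suppose that (5) fails for a sequence $\varepsilon_k\to0$, at points $\lambda_k$ and unit vectors $v_k$. A subsequence converges to an unstable eigenpair $(\lambda,v)$. Every sensor with $\nu_j>|\mathrm{Im}\,\lambda|$ eventually appears in (5), so it has $C_jv=0$. This contradicts (15). The same argument applies to (6). Theorems 1 and 2 complete the proof. ∎

**Remark 2.** Consider a family of systems with common $(a,\Delta_0,\eta,\kappa)$ whose sensors and channels are as in Theorem 2. The two theorems show that the following are equivalent:

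* the family has a common margin;
* it has resilient controllers with common $(g,\beta)$;
* it has linear resilient controllers with common $(g,\beta,R)$.

## IV. Limits of resilience under designed transmission schedules

In Theorem 2, both the attempt times and the division of $\rho_j$ between duration and frequency are unfavorable. We now let the designer choose the attempt times, and we fix finite values $T>1$ and $\tau_D>0$. Given $\omega,\Delta_*>0$, the relevant condition is
$$\frac1T+\frac{\Delta_*}{\tau_D}<1-\frac{\omega\Delta_*}{\pi}.\tag{16}$$

If (16) is strictly reversed, there are positive integers $m,n,p$ such that, with $q:=m+n+p$ and $P:=q\Delta_*$,
$$\frac mq<\frac1T,\qquad\frac{n+1}{P}<\frac1{\tau_D},\qquad\frac pP<\frac\omega\pi .\tag{17}$$
To see this, round up a large multiple of $(1/T,\ \Delta_*/\tau_D,\ \omega\Delta_*/\pi)$, whose entries sum to more than one.

We call $[k\Delta_*,(k+1)\Delta_*[$ the $k$-th *round*. In each period of $q$ rounds, the first $m$ are called *closed*, the next $n$ *targeted*, and the last $p$ *open*.

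### A. Round-robin over a shared channel

**Theorem 3.** Let subsystem $i$ send $x_i$ at the times $s_i+k\Delta_*$, $k\ge0$, where $s_i:=(i-1)\Delta_*/N$. Let one DoS signal with parameters $(\eta,\tau_D,\kappa,T)$ act on all transmissions. Consider the stabilizable systems whose unstable eigenvalues satisfy $|\mathrm{Im}\,\lambda|\le\omega$.

(i) If (16) holds, then for every such system and every $\eta,\kappa$, some controller achieves (4).

(ii) If (16) is strictly reversed, then for some $N,\eta,\kappa$ there are such a system, with scalar subsystems and $B=I$, and a DoS signal under which no controller keeps all noise-free trajectories bounded.

*Proof.* Part (i) follows from Corollary 1.

For (ii), jam the closed rounds completely, and jam the first $p+1$ slots of each targeted round. In each period this uses $n+1$ intervals, which cover a fraction $(m+n(p+1)/N)/q$ of the time. By (17), the attack satisfies (3) for large $N$, with $\eta=n+1$ and $\kappa=P$. Subsystems $1,\dots,p+1$ succeed only in open rounds.

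Let $\mathcal T$ be the space of real functions in the span of $e^{\mathrm i\pi(2l-p)t/P}$, $0\le l\le p$. It has dimension $p+1$. A nonzero element is $e^{-\mathrm i\pi pt/P}$ times a polynomial of degree at most $p$ in $e^{2\pi\mathrm it/P}$, so it has at most $p$ zeros modulo $P$. Hence the values at $-s_1,\dots,-s_{p+1}$ are coordinates on $\mathcal T$.

Let $A_0$ be the matrix of differentiation in these coordinates. Give the first $p+1$ subsystems the joint matrix $I+A_0$, and let the others be stable and decoupled. All eigenvalues have imaginary part of modulus at most $\pi p/P<\omega$. The function
$$f(t):=\prod_{k=m+n}^{q-1}\sin\frac{\pi(t-k\Delta_*)}{P}$$
belongs to $\mathcal T$. Thus $x_i(t):=e^tf(t-s_i)$ for $i\le p+1$, with the other states zero, is an unbounded free trajectory.

This trajectory vanishes at every successful sample. The initial states $0$ and $x(0)$ therefore generate the same packets and the same input. The two resulting trajectories differ by $x(t)$, so one of them is unbounded. ∎

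### B. Aperiodic and adaptive schedules

The preceding example is tuned to a periodic grid, and one might hope to defeat it by irregular timing, as in [8]. We show that this cannot be done with a gain independent of the dimension.

A *scheduler* is a deterministic causal rule that chooses the attempt times from the plant model, the received packets and the outcomes of earlier attempts. Consecutive attempts of one sensor must be at least $\Delta_*$ apart. The scheduler does not see untransmitted measurements.

Let $\mathcal F(\omega,M)$ be the class of systems (2) in which sensor $i$ measures $x_i$, $B=I$, and
$$A=I+XA_0X^{-1},\qquad A_0'=-A_0,\qquad\|A_0\|\le\omega,\qquad\|X\|\,\|X^{-1}\|\le M .$$
The dimensions of the subsystems are unrestricted.

**Theorem 4.** Let each sensor have its own DoS signal with parameters $(\eta,\tau_D,\kappa,T)$.

(i) If (16) holds, then for all $M,\eta,\kappa$, periodic attempts and suitable controllers achieve (4) with constants $(g,\beta,R)$ common to the whole class $\mathcal F(\omega,M)$.

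(ii) If (16) is strictly reversed, there are $N,M,\eta,\kappa$ with the following property. For every $g$, there is a system in $\mathcal F(\omega,M)$ with $N$ subsystems for which no scheduler and controller achieve (4), even with $\beta=0$.

*Proof.* In case (i), all sensors have the same residual bandwidth $\nu>\omega$. Also $\|A\|\le1+M\omega$ and $\|(\lambda I-A)v\|\ge(|\mathrm{Im}\,\lambda|-\omega)\|v\|/M$. So Theorem 1 applies with $\varepsilon=\min\{1,(\nu-\omega)/(M+1)\}$.

We prove (ii) in three steps. Here $c$ depends only on $\omega,\Delta_*,m,n,p$.

*Step 1. The attack.* Choose $N>3$ such that $m/q+3/N\le1/T$ and $(n+1)/P+1/N\le1/\tau_D$. For a number $\ell\ge1$ to be fixed below, define, for $1\le j\le N$,
$$O_j:=[j\ell,(j+1)\ell[\,+\,N\ell\mathbb Z,\qquad U_j:=[(j-1)\ell,(j+2)\ell[\,+\,N\ell\mathbb Z .$$
The sets $O_j$ partition $\mathbb R$. On channel $j$, jam the closed rounds and the set $U_j$, and place a pulse on every attempt in a targeted round. A round contains at most one attempt of the sensor. Hence (3) holds for every schedule, with $\eta,\kappa$ depending only on $q,\Delta_*,N,\ell$.

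Call $(S_1,\dots,S_N)$ a *pattern* if each $S_j\subset\mathbb R_{\ge0}$ is finite and $\Delta_*$-separated, lies in the open rounds, and avoids $U_j$. The successful times on any bounded interval form a pattern.

*Step 2. A uniform inequality for patterns.* Let $\mathcal H$ be the real Hilbert space of all $f\in L^2(-\omega,\omega)$ with $f(-\xi)=\overline{f(\xi)}$, and let $\psi_t(\xi):=e^{\mathrm i\xi t}$. Given a pattern, let $\Pi_j$ be the orthogonal projection onto $\{\psi_s:s\in S_j\}^\perp$. We claim that, for large $\ell$, there is $M_0\ge1$ such that every pattern satisfies
$$\|f\|^2\le M_0^2\sum_j\|\Pi_jf\|^2,\qquad f\in\mathcal H .\tag{18}$$

Fix $\omega_0\in\,]\pi p/P,\omega[$. The interpolation inequality on $(-\omega_0,\omega_0)$ holds for all the sets $S_j$ with one constant, independent of $\ell$. Indeed, consider all finite sets of nonnegative rationals that are $\Delta_*/2$-separated and have at most $p$ points in each period. There are countably many. Translate them by multiples of $P$ so that they follow one another, with an empty period in between. Their union is separated and has upper density at most $p/P$. The constant for this union serves for each of the finite sets, and by continuity for each $S_j$.

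Define the contraction $\Phi:\mathcal H\to L^2(\mathbb R)$ by
$$(\Phi f)(t):=\frac1{\sqrt{2\pi}}\int_{-\omega}^\omega\Big(1-\frac{|\xi|}\omega\Big)f(\xi)e^{-\mathrm i\xi t}d\xi .$$
Then $\Phi\psi_s=K(\cdot-s)$, where $K$ is a Fejér kernel and $0\le K(t)\le c/(1+t^2)$. Write $f=\Pi_jf+f_j$ with $f_j=\sum_{s\in S_j}\alpha_s\psi_s$. The interpolation inequality and the dual form of (7) give
$$\|\alpha\|\le c\|\Phi f_j\|_2\le c\|f_j\|\le c\|\alpha\| .$$
Taking $j=1$, we obtain
$$\|f\|\le c\big(\|\Pi_1f\|+\|\Phi f\|_2\big).\tag{19}$$

The set $S_j$ is at distance at least $\ell$ from $O_j$. By the Cauchy–Schwarz inequality,
$$\int_{O_j}|\Phi f_j|^2\le\Big(\sup_t\sum_{s\in S_j}K(t-s)\Big)\|\alpha\|^2\int_{|t|\ge\ell}K\le\frac c\ell\|f\|^2 .$$
Summing over $j$ gives $\|\Phi f\|_2^2\le2\sum_j\|\Pi_jf\|^2+cN\|f\|^2/\ell$. Together with (19), this proves (18) for large $\ell$. Fix such an $\ell$, which also fixes $\eta$ and $\kappa$, and put $M:=M_0\sqrt N$.

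*Step 3. The system.* Given $g$, choose $t_*$ with
$$e^{t_*}\|\psi_0\|/M_0>g\big(\sqrt N\|\psi_0\|+1\big).\tag{20}$$
Let $\theta>0$ be small. Let $\mathcal H_0\subset\mathcal H$ consist of the real polynomials in $\mathrm i\xi$ of degree at most $k$, and let $D$ be the compression to $\mathcal H_0$ of multiplication by $\mathrm i\xi$. Then $D$ is skew-symmetric, $\|D\|\le\omega$, and $D^l\psi_0=(\mathrm i\xi)^l$ for $l\le k$. For large $k$, we therefore have $\|e^{Dt}\psi_0-\psi_t\|\le\theta$ on $[0,t_*]$.

For a given pattern, let subsystem $j$ have the state space $\Pi_j\mathcal H_0$, and define $Yf:=(\Pi_jf)_j$ on $\mathcal H_0$. By (18), the singular values of $Y$ lie in $[1/M_0,\sqrt N]$. Let $A:=I+YDY^{-1}$ on the range of $Y$, and $A:=I$ on its orthogonal complement. On the complete graph, this defines a member of $\mathcal F(\omega,M)$.

Its free trajectory $x(t)=e^tYe^{Dt}\psi_0$ satisfies
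$$\|x(0)\|\le\sqrt N\|\psi_0\|,\qquad\|x(t_*)\|\ge e^{t_*}\|\psi_0\|/M_0 .$$
Since $\Pi_j\psi_s=0$ for $s\in S_j$, we also have $\|x_j(t)\|\le ce^{t_*}\theta$ for every $t\in[0,t_*]$ within $\theta$ of $S_j$. Fix $\theta$ so that this bound is at most $1/\sqrt N$.

The patterns in $[0,t_*]$ have bounded cardinality, so finitely many of them approximate all the others to within $\theta$. Take the direct sum of the corresponding systems, subsystem by subsystem. The sum has $N$ subsystems. It belongs to $\mathcal F(\omega,M)$, because the bounds on the singular values are common to all summands.

Suppose that a scheduler and a controller achieve (4) for this system. Run them against the attack of Step 1 with zero initial state, disturbance and noise. By (4), the input and all measurements are zero. Select a summand whose pattern is within $\theta$ of the successful times in $[0,t_*]$.

Repeat the experiment with the same DoS signals, starting on the trajectory $x(t)$ of that summand. Use the noise only to cancel the successful samples, so that $\|\zeta\|_{t_*}\le1$. The packets, the attempts and the input are then unchanged up to $t_*$. At that time, (4) contradicts (20). ∎

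## V. Examples

### A. Example 1

The first example of [3] has $B=I$ and the double eigenvalue $1$, and the bound reported there is about $0.0175$. The spectrum is real, so Corollary 1 gives a resilient controller whenever $\rho_1,\rho_2<1$. The two channels may be attacked independently. The improvement comes from replacing static feedback by the controller of Theorem 1.

### B. Example 2

The three pendulums of [3] obey $\ddot\vartheta=-\Lambda\vartheta+u/4$, where
$$\Lambda=\begin{bmatrix}3.75&-1.25&0\\-1.25&2.5&-1.25\\0&-1.25&3.75\end{bmatrix}.$$
The eigenvalues of $\Lambda$ are $5$, $3.75$ and $1.25$, with eigenvectors $(1,-1,1)$, $(1,0,-1)$ and $(1,2,1)$. Hence $\omega=\sqrt5$. With $\Delta_*=0.003$, as in [3], the right-hand side of (16) is about $0.9979$, compared with $0.00012$ in (1).

Now let each pendulum send only its angle, with $\Delta_j\le0.2$, $\eta\ge2$ and $\kappa\ge0.4$. Since $\|A\|=5$, Corollary 1 gives the exact resilience region:
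$$\max\{\nu_1,\nu_2,\nu_3\}>\sqrt5\qquad\text{and}\qquad\max\{\nu_1,\nu_3\}>\sqrt{3.75}.$$
Thus two sensors may be jammed forever if the survivor is an end sensor with $\nu_j>\sqrt5$. The middle sensor alone never suffices.

For a chain of any length, $\Lambda$ is symmetric with spectrum in $[0,5]$. An orthogonal change of coordinates splits the system into a compact family of controllable and observable oscillators. If all $\nu_j\ge\nu>\sqrt5$, the margin is therefore independent of $N$. For fixed $(\Delta_0,\eta,\kappa)$, so are $g$, $\beta$ and $R$.

## VI. Conclusions

Asynchronous DoS leaves each sensor a residual bandwidth. A stabilizable interconnected system can be stabilized when every unstable mode is seen by a sensor whose residual bandwidth exceeds the frequency of that mode. A uniform margin in this test gives local controllers with size-independent guarantees. The test is exact for scalar sensors under the hypotheses of Theorem 2, and the bound is sharp in the worst case for designed schedules.

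Several questions remain open. The constants in Theorem 1 are uniform but not explicit, and the design uses bounds on $\eta$ and $\kappa$. For vector-valued sensors we have no exact test for an individual system. Theorem 4 uses subsystems of growing dimension, and we do not know whether subsystems of bounded dimension suffice. Finally, DoS on the actuation channels is not treated, and the converse results do not cover event-triggered sensors or sensors that transmit stored data.
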